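# The Limits of Being Distributional: Exact Distribution-Dependent Regret for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2023) showed that a contextual bandit learner with a realizable class $\mathcal F$ of cost distributions has regret of order $\sqrt{AC^\star\ln|\mathcal F|}$, where $C^\star$ is the optimal total cost. We determine exactly how far this bound can be improved by using the rest of the distributions. The optimal leading term is $2\sqrt{\Psi\ln|\mathcal F|}$. Here $\Psi$ sums, over episodes and suboptimal actions, the gap times the *Aumann–Serrano riskiness* of the action's cost relative to the optimal mean. Our lower bound holds for every choice of cost distributions, and an efficient reduction to online maximum likelihood matches it, including the constant. It follows that small variance helps only logarithmically. It also follows that no learner whose hypotheses predict a continuous finite-dimensional summary of the cost distribution is optimal within any constant factor.

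## 1 Introduction

Distributional methods learn the whole law of the cost, although the objective is only its mean. Wang et al. (2023) explained their success through small-loss bounds. Their first result concerns contextual bandits (CB) with $A$ actions and $K$ episodes, where their algorithm DistCB has regret $O(\sqrt{AC^\star\ln|\mathcal F|}+A\ln|\mathcal F|)$ at a fixed confidence level. It needs no structure on $\mathcal F$.

This bound depends only on means, and the non-distributional FastCB (Foster and Krishnamurthy, 2021) attains it too. Wang et al. observed that DistCB nevertheless does better in experiments, and asked for a finer account. The natural guess is to replace $C^\star$ by a total variance, but that fails unless $\mathcal F$ has small eluder dimension (Jia et al., 2024). So which function of the cost distributions can take the place of $AC^\star$?

We show that there is a single smallest one. Suppose the best action in some context has mean cost $\mu^\star$, and action $a$ has random cost $c_a$ and gap $\Delta_a>0$. Let $R_a>0$ solve
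$$\mathbb E\exp\big((\mu^\star-c_a)/R_a\big)=1,$$
and set $R_a=0$ if $c_a\ge\mu^\star$ almost surely. This is the riskiness of the gamble $c_a-\mu^\star$ in the sense of Aumann and Serrano (2008). When $\ln K\ll\ln|\mathcal F|\ll K$, the optimal regret is
$$2\sqrt{\ln|\mathcal F|\sum_{k=1}^K\sum_a\Delta_{k,a}R_{k,a}}\;+\;o\Big(\sqrt{K\ln|\mathcal F|}\Big).$$
Optimality here is pointwise in the cost distributions and worst-case over classes of the given size.

We make three contributions.

1. We give an exploration rule that sets the odds of each action proportional to its predicted riskiness. For every $K$, it has an expected regret bound that refines the small-loss bound and involves no eluder dimension (Section 4).
2. We prove the formula above. Our main result is the lower bound, which holds for arbitrary cost distributions (Section 5).
3. We compute the value of small variance, and separate distributional learners from all learners based on a continuous finite-dimensional summary (Section 6).

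## 2 Related Works

**First- and second-order bounds.** DistCB and FastCB explore by a variant of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Wang et al. (2024a) obtained variance-dependent regret from a distributional class at the price of an eluder dimension, and asked whether inverse gap weighting can achieve such bounds. Jia et al. (2024) made that price additive for Gaussian noise. Wang et al. (2024b) separated loss functions by analyzing particular plug-in estimators. Our separation applies to all algorithms.

**Lower bounds.** Foster and Rakhlin (2020, Theorem 4) and Jia et al. (2024) constructed noiseless problems with regret $\Omega(\sqrt K)$. A recent preprint (arXiv:2612.34157, Appendix F.4) rules out per-episode bounds at the scale of the best action's variance. These are the closest results to ours. They exclude particular bounds, whereas we identify all achievable leading terms. Like the first two, and like apple tasting (Helmbold et al., 2000), we hide rare good outcomes on bad actions. Random hypotheses and adaptive contexts also appear in the worst-case lower bound of Chase et al. (2025). Our accounting of information per rare event follows the idea of capacity per unit cost (Verdú, 1990).

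**Instance-dependent bounds for a fixed class.** Foster et al. (2020) and Wagenmaker and Foster (2023) obtain logarithmic regret with coefficients that depend on the structure of $\mathcal F$. We study bounds that, like DistCB's, depend on $\mathcal F$ only through its size or its log-loss regret.

**Trading regret for information.** Our upper bounds follow the template of the information ratio (Russo and Van Roy, 2016) and the decision-estimation coefficient (Foster et al., 2021). O'Donoghue and Lattimore (2021) used cumulant generating functions of posteriors to set sampling probabilities. We know of no earlier characterization of CB regret by riskiness.

## 3 Preliminaries

There are $A\ge2$ actions. In episode $k\in[K]$ the learner sees a context $x_k$, which may depend on the past. It picks $a_k$ and observes a cost $c_k\sim C(x_k,a_k)$ in $[0,1]$. Writing $\bar G$ for the mean of a law $G$,
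$$\mathrm{Regret}=\sum_{k=1}^K\Big(\bar C(x_k,a_k)-\min_a\bar C(x_k,a)\Big).$$

The learner knows a class $\mathcal F$ that contains $C$. An online maximum likelihood oracle outputs predictions $f^{(k)}$ whose cumulative log loss exceeds that of $C$ by at most $\mathrm{Regret}_{\log}(K)$. For finite $\mathcal F$, the Bayesian mixture achieves $\ln|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006, Chapter 9). We set $L_0=\mathrm{Regret}_{\log}(K)+1$.

**Riskiness.** For a law $G$ on $[0,1]$ and a level $\lambda\in[0,\bar G)$, define
$$R(G,\lambda)=\inf\{r>0:\ \mathbb E_G\,e^{(\lambda-c)/r}\le1\}.$$
The condition says that $m_G(r):=-r\ln\mathbb E_Ge^{-c/r}$ is at least $\lambda$. Unless $G$ is a point mass, $m_G$ increases continuously and strictly from $\min\operatorname{supp}G$ to $\bar G$. So $R$ is finite, and the condition holds for every positive $r\ge R$. Also, $R>0$ exactly when $G$ has mass below $\lambda$, and then $\mathbb E_Ge^{(\lambda-c)/R}=1$.

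**Lemma 3.1.** Let $\Delta=\bar G-\lambda>0$ and $s(G)=\mathbb E_G[c^2]/\bar G$. Then
$$\tfrac12\big(\operatorname{Var}(G)-\Delta\big)\le\Delta\,R(G,\lambda)\le\lambda\,(s(G)-\lambda).$$

A *profile* $P=(P_1,\dots,P_A)$ assigns a law to each action, and $C(x)$ denotes the profile at context $x$. Write $\mu^\star=\min_a\bar P_a$, $\Delta_a=\bar P_a-\mu^\star$ and $R_a=R(P_a,\mu^\star)$. Define
$$\psi(P)=\sum_{a:\Delta_a>0}\Delta_aR_a,\qquad \chi(P)=\sum_{a:\Delta_a>0}\mu^\star\Big(\Delta_a+\frac{\operatorname{Var}(P_a)}{\bar P_a}\Big).$$
Each summand of $\chi$ equals $\mu^\star(s(P_a)-\mu^\star)$, so
$$\psi(P)\le\chi(P)\le(A-1)\mu^\star(1-\mu^\star).\tag{1}$$

**Asymptotics.** In asymptotic statements $A$ is fixed, $K\to\infty$, and classes have at most $N=N_K$ members. We assume that $L=\ln N$ satisfies $L/\ln K\to\infty$ and $L/K\to0$.

## 4 Warm up: Finite-Sample Regret for Riskiness Weighting

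DistCB passes only the predicted means to its exploration rule. Our algorithm uses the same oracle and passes the predicted laws.

> **Algorithm 1: RiskCB**, with parameter $\gamma>0$. In each episode $k$:
> 1. Observe $x_k$ and set $f_a=\frac K{K+1}f^{(k)}(x_k,a)+\frac1{K+1}\mathrm{Ber}(\frac12)$.
> 2. Find $\lambda\in(0,\min_a\bar f_a)$ such that the numbers $p_a=\dfrac{R(f_a,\lambda)}{\gamma+R(f_a,\lambda)}$ sum to one.
> 3. Play $a_k\sim p$ and give $(x_k,a_k,c_k)$ to the oracle.

Each $f_a$ has atoms at $0$ and $1$, so the sum in Step 2 increases continuously from $0$ to a limit above $1$. Hence $\lambda$ is unique, and it can be found by one-dimensional root finding.

Substituting the Gaussian riskiness $\sigma^2/(2(\bar f_a-\lambda))$ gives a form of inverse gap weighting. Substituting the upper bound $\lambda/(\bar f_a-\lambda)$ gives a form of the reweighted rule used by DistCB.

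**Theorem 4.1.** Let $B\ge\mathbb E\sum_k\chi(C(x_k))$. With $\gamma=\max\{A,\sqrt{B/(8L_0)}\}$, RiskCB satisfies
$$\mathbb E[\mathrm{Regret}]\le46\sqrt{BL_0}+64AL_0.$$

By (1), this recovers the small-loss bound in expectation. It can also be polynomially smaller. If means are near $1/2$ while gaps and variances are of order $K^{-1/3}$, it scales as $K^{1/3}$, and the small-loss bound scales as $K^{1/2}$.

### 4.1 Proof Sketch

Regret in an episode has two sources. First, the optimal action may be better than the level $\lambda$. By the definition of riskiness, this excess is at most its predicted riskiness times the oracle's KL error, and our choice of odds makes the oracle pay for it.

Second, a suboptimal action may be played too often. If its probability is much larger than its true riskiness over $\gamma$, then the statistic $e^{(\lambda-c)/r}$ distinguishes the prediction from the truth for a suitable $r$. The oracle pays again. The details are in Appendix B.

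## 5 The Exact Leading Term

### 5.1 A Lower Bound for Every Profile

**Theorem 5.1.** Fix a finite set $\mathcal P$ of profiles. There is a class $\mathcal F$ with $|\mathcal F|\le N$ such that, for every sequence $P^{(1)},\dots,P^{(K)}\in\mathcal P$, some context process has the following properties.

1. For every learner and every $C\in\mathcal F$, we have $C(x_k)=P^{(k)}$ in all but $o(K)$ episodes in expectation. In the other episodes, $C(x_k)$ lies in a finite set that depends only on $\mathcal P$.
2. For every learner there is $C\in\mathcal F$ such that, with probability $1-o(1)$,
$$\mathrm{Regret}\ge2\sqrt{L\sum_k\psi(P^{(k)})}-o(\sqrt{KL}).$$

The error terms are uniform over learners and sequences. If all $P^{(k)}$ are equal, the statement holds for i.i.d. contexts with the constant $2$ replaced by $1$.

Regret is nonnegative, so the bound also holds in expectation. A CB with i.i.d. contexts is a two-step MDP with a fixed initial state and rank-one transitions. The last claim therefore also limits regret in low-rank MDPs, even for learners given $N$ candidate models.

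### 5.2 A Matching Upper Bound

**Theorem 5.2.** There is $n_0(A)$ such that the following holds whenever $n=K/L_0\ge n_0(A)$. Let $B\ge\mathbb E\sum_k\psi(C(x_k))$ and $B'=B+60AK/\ln n$. With $\gamma=\sqrt{B'/L_0}$, RiskCB satisfies
$$\mathbb E[\mathrm{Regret}]\le\Big(2+\frac3{\ln n}\Big)\sqrt{B'L_0}.$$

The term $K/\ln n$ cannot be replaced by one of smaller order in general. The noiseless example of Foster and Rakhlin (2020, Theorem 4) has two actions, $\psi=0$, $|\mathcal F|\le\sqrt{2K}$ and regret $\Omega(\sqrt K)$.

Call a function $\varphi$ from profiles to $[0,\infty)$ *achievable* if some learner, given $\mathcal F$, $K$ and $B$, has expected regret at most $2\sqrt{BL}+o(\sqrt{KL})$ uniformly over realizable problems with $\mathbb E\sum_k\varphi(C(x_k))\le B$. The DistCB bound corresponds to a constant multiple of $A\mu^\star$.

**Corollary 5.3.** A function $\varphi$ is achievable if and only if $\varphi(P)\ge\psi(P)$ for every profile $P$.

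*Proof.* If $\varphi\ge\psi$, apply Theorem 5.2 with $\min\{B,AK\}$ in place of $B$. Conversely, apply Theorem 5.1 with $\mathcal P=\{P\}$. Its first part permits $B=K\varphi(P)+o(K)$, and its second part then forces $\varphi(P)\ge\psi(P)$. ∎

### 5.3 Proof Sketch of Theorem 5.1

Tilting $P_a$ by $e^{(\mu^\star-c)/R_a}$ gives a law $Q_a$ whose mean is below $\mu^\star$ by exactly $R_a\,\mathrm{KL}(Q_a\|P_a)$. Each hypothesis plants $Q_a$ on a sparse random set of contexts. We choose the planting rates so that a play of action $a$ yields $w\Delta_a$ nats of evidence on average, where $w$ is set by the adversary.

Until nearly $L$ nats have accumulated, the learner cannot locate the planted contexts. It pays $\Delta_{a_k}$ per episode for exploring and $w\psi$ for missed opportunities. The adversary lowers $w$ when the learner explores and raises it as time runs out. The two payments then telescope to $2\sqrt{L\sum_k\psi(P^{(k)})}$, up to lower-order terms, for every action sequence. Appendix C has the complete argument.

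## 6 What Summaries of the Distribution Can Achieve

Let $\mathcal R_\sigma$ be the minimax expected regret over classes of size at most $N$ in which every cost law has variance at most $\sigma^2$.

**Theorem 6.1.** Both $\liminf_K$ and $\limsup_K$ of $\mathcal R_\sigma/\sqrt{KL}$ are asymptotic, as $\sigma\to0$, to
$$\sqrt{\frac{A-1}{\ln(1/\sigma^2)}}.$$

Thus small variance does reduce the leading term, but far more slowly than the factor $\sigma$ in a second-order bound.

Next, let $T$ map laws on $[0,1]$ to $\mathbb R^m$, continuously in total variation. Examples are the mean, finitely many moments, and a histogram on a fixed grid. A *$T$-learner* is given the maps $(x,a)\mapsto T(f(x,a))$ for $f\in\mathcal F$ in place of $\mathcal F$. It sees the actual costs and is otherwise unrestricted. FastCB is a $T$-learner for the mean.

**Theorem 6.2.** For every such $T$ and every $M$, there are $\rho>0$ and, for each $K$, a family of two-action realizable problems with $|\mathcal F|\le N$ such that:

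1. RiskCB has expected regret at most $(\rho+o(1))\sqrt{KL}$ on every member.
2. Every $T$-learner has expected regret at least $(M\rho-o(1))\sqrt{KL}$ on some member.

Some laws that $T$ cannot tell apart differ in whether they ever produce a cost below $\mu^\star$. Only those that do contribute to the optimal leading term. Both theorems are proved in Appendix D.

## 7 Conclusion

The best bound of the DistCB type replaces $AC^\star$ by the sum of gaps times riskiness. Our upper bounds hold in expectation and are tuned with $B$, as DistCB is tuned with $C^\star$. For i.i.d. contexts we place the constant only between $1$ and $2$. For multi-step RL we have a lower bound, and a matching upper bound remains open.

# Appendices

We use Pinsker's inequality, Hoeffding's lemma $\ln\mathbb E_Ge^{\theta(c-\bar G)}\le\theta^2/8$, and the Donsker–Varadhan inequality for bounded $g$:
$$\mathbb E_Q\,g\le\ln\mathbb E_G\,e^g+\mathrm{KL}(Q\|G).\tag{DV}$$
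In particular, $m_G(r)\le\bar Q+r\,\mathrm{KL}(Q\|G)$.

## A Proof of Lemma 3.1

*Lower bound.* Let $\Lambda(\theta)=\ln\mathbb E_Ge^{\theta(\lambda-c)}$ for $\theta\ge0$. Then $\Lambda''(\theta)$ is the variance of a tilted law whose density with respect to $G$ is at least $e^{-\theta}$. So $\Lambda''(\theta)\ge e^{-\theta}\operatorname{Var}(G)$. Integrating twice and using $e^{-\theta}\ge\frac{2-\theta}{2+\theta}$ gives
$$\Lambda(\theta)\ge-\theta\Delta+\operatorname{Var}(G)\frac{\theta^2}{2+\theta}.$$
For $r>R(G,\lambda)$ we have $\Lambda(1/r)\le0$, so $\operatorname{Var}(G)\le\Delta(2r+1)$. Let $r$ decrease to $R(G,\lambda)$.

*Upper bound.* The case $\lambda=0$ is trivial. Otherwise let $s=s(G)\ge\bar G$ and $\theta=\Delta/(\lambda(s-\lambda))$. The function
$$h(c)=\frac{1-e^{-\theta c}}c=\int_0^\theta e^{-tc}\,dt$$
is convex. Jensen's inequality under the size-biased law $c\,G(dc)/\bar G$ gives $1-\mathbb E_Ge^{-\theta c}\ge\bar G\,h(s)$.

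The function $1/h(c)-c=c/(e^{\theta c}-1)$ is decreasing, and $h\le\theta$. Hence
$$\frac1{h(s)}\le\frac1{h(\lambda)}+s-\lambda\le\frac{1+\theta(s-\lambda)}{h(\lambda)}=\frac{\bar G}{\lambda h(\lambda)}.$$
So $1-\mathbb E_Ge^{-\theta c}\ge1-e^{-\theta\lambda}$, which means $R(G,\lambda)\le1/\theta$. ∎

## B Proofs for RiskCB

Fix an episode, with true profile $P$ and an optimal action $b$. Let $r_a=R(f_a,\lambda)$, so that
$$m_{f_a}(r_a)=\lambda,\qquad r_a=\frac{\gamma p_a}{1-p_a},\qquad\frac1\gamma+\frac1{r_a}=\frac1{\gamma p_a}.$$
Write
$$D_a=\mathrm{KL}(P_a\|f_a),\quad I_a=\gamma p_aD_a,\quad I=\sum_aI_a,\quad\delta=(\lambda-\mu^\star)_+,\quad\mathrm{reg}=\sum_ap_a\Delta_a.$$
Smoothing raises each KL divergence by at most $\ln(1+1/K)$. Taking expectations in the oracle's guarantee therefore shows that
$$\text{the expected sum of $I$ over all episodes is at most }\gamma L_0.\tag{2}$$

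**Lemma B.1.**

(i) $(1-p_b)\delta\le I_b$.

(ii) If $\ln\mathbb E_{f_a}e^{\theta(c-\bar f_a)}\le v\theta^2$ for $\theta\in\{1/\gamma,-1/r_a\}$, then $p_a\Delta_a\le p_a\delta+I_a+v/\gamma$.

*Proof.* For (i), (DV) gives $\lambda\le\mu^\star+r_bD_b$. Multiply by $1-p_b$.

For (ii), (DV) gives $\bar P_a\le\bar f_a+v/\gamma+\gamma D_a$, while $\lambda\ge\bar f_a-v/r_a$. Hence $p_a(\bar P_a-\lambda)\le I_a+v/\gamma$. ∎

### B.1 Proof of Theorem 4.1

By (2) and the choice of $\gamma$, it suffices to prove that, for $\gamma\ge A$,
$$\mathrm{reg}\le64I+8\chi(P)/\gamma.\tag{3}$$

Actions with $\Delta_a\le2\delta$ contribute at most $2I_b$ in total, by Lemma B.1(i). Consider an action with $\Delta_a>2\delta$, and put
$$\lambda'=\mu^\star+\delta>0,\qquad\Delta'=\bar P_a-\lambda'>\Delta_a/2,$$
$$v_a=\lambda'(s(P_a)-\lambda'),\qquad r=2v_a/\Delta'\ge2\lambda'.$$
If $\gamma p_a\le r$, then $p_a\Delta_a\le4v_a/\gamma$.

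Suppose instead that $r<\gamma p_a$, so that $r\le\min\{\gamma,r_a\}$. Let $u=(c-\lambda')/r$ and $Y=1-e^{-u}\in[-1,1]$. Since $m_{f_a}(r)\le\lambda\le\lambda'$, we have $\mathbb E_{f_a}Y\le0$. Lemma 3.1 gives $R(P_a,\lambda')\le r/2$, so $\mathbb E_{P_a}(1-Y)^2\le1$. Equivalently, $\mathbb E_{P_a}Y^2\le2\mathbb E_{P_a}Y$. Then (DV) with $g=\ln(1+Y/4)$ yields
$$D_a\ge\mathbb E_{P_a}\big[Y/4-Y^2/16\big]\ge\mathbb E_{P_a}Y/8.$$

We also have $u\le Y+(1+u_+)Y^2$. For $u\ge0$ this follows from $Y\ge u/(1+u)$. For $u<0$ it follows from $\ln(1+z)\ge z-z^2/2$ with $z=-Y$. Taking expectations and using $u_+\le1/r$,
$$\Delta'\le(3r+2)\,\mathbb E_{P_a}Y\le32\gamma D_a.$$
So $p_a\Delta_a\le64I_a$ in this case. Altogether,
$$\mathrm{reg}\le2I_b+64\sum_{a\ne b}I_a+\frac4\gamma\sum_{a:\Delta_a>2\delta}v_a.$$

If $\delta\le\mu^\star$, then $v_a\le2\mu^\star(s(P_a)-\mu^\star)$ and (3) follows.

If $\delta>\mu^\star$, then $v_a\le2\delta$, so the last term is at most $8\delta$. Moreover,
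$$\mu^\star+\gamma D_b\ge m_{f_b}(\gamma)\ge\gamma\,\mathbb E_{f_b}[1-e^{-c/\gamma}]\ge\tfrac23\bar f_b\ge\tfrac23(\mu^\star+\delta).$$
This gives $\delta\le3\gamma D_b$, and so $p_b\delta\le3I_b$. With Lemma B.1(i) we get $\delta\le4I_b$, and (3) follows again. ∎

### B.2 Proof of Theorem 5.2

Let $\ell=\ln\gamma$. We show that, for $\gamma$ large in terms of $A$ alone,
$$\mathrm{reg}\le(1+1/\ell)\,I+\frac{\psi(P)+20A/\ell}\gamma.\tag{4}$$
The stated $\gamma$ is at least $n^{1/3}$ for large $n$, so (2) and (4) give the theorem.

Lemma B.1 with $v=1/8$ gives $\mathrm{reg}\le I+A/(8\gamma)$. This proves (4) unless $I<A\ell/(8\gamma)$, which we now assume.

We then have $\delta\le A\ell/\gamma$. Indeed, if $p_b\le1/2$ then $\delta\le2I_b$. If $p_b>1/2$, then $\bar f_b\ge\lambda$ and Pinsker's inequality give $I_b\ge\gamma\delta^2$.

By Lemma B.1(i), it suffices to show, for each $a$ with $\Delta_a>0$, that
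$$p_a\Delta_a\le p_a\delta+I_a+(\Delta_aR_a+20/\ell)/\gamma.\tag{5}$$

**Case 1: $r_a\le20/\ell$.** Then (5) follows from $\gamma p_a\le r_a$.

In the remaining cases $\gamma p_a\ge\min\{\gamma,r_a\}/2\ge10/\ell$, so $D_a\le A\ell^2/\gamma$. For large $\gamma$, both $\delta$ and $\tau=\mathrm{TV}(P_a,f_a)$ are therefore at most $\gamma^{-2/5}$.

**Case 2: $20/\ell<r_a\le\ell$.** Let $g(\theta)=\mathbb E_{P_a}e^{\theta(\mu^\star-c)}$. At $\theta=1/r_a$ the integrand lies in $[0,\gamma^{1/20}]$, and its mean under $f_a$ is at least $e^{-\delta/r_a}$. So
$$g(1/r_a)\ge1-\delta/r_a-\tau\gamma^{1/20}\ge1-\gamma^{-1/3}.\tag{6}$$

Suppose that $\Delta_a(r_a-R_a)>1/\ell$. Then $\Delta_a>\ell^{-2}$ and $R_a\le r_a(1-\ell^{-2})$. Put $\theta_0=\ell^{-2}$ and $\theta_1=(1+\ell^{-2})/r_a$. Hoeffding's lemma gives $g(\theta_0)\le1-\ell^{-4}/2$, and $1/\theta_1\ge R_a$ gives $g(\theta_1)\le1$.

The point $1/r_a$ is a convex combination of $\theta_0$ and $\theta_1$ with weight at least $\ell^{-2}/2$ on $\theta_0$. By convexity, $g(1/r_a)\le1-\ell^{-6}/4$. This contradicts (6) for large $\gamma$. Thus $\gamma p_a\Delta_a\le r_a\Delta_a\le\Delta_aR_a+1/\ell$.

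**Case 3: $r_a>\ell$.** By Hoeffding's lemma, $\bar f_a-\lambda\le1/(8\ell)$. So $\Delta_a\le\tau+1/(8\ell)+\delta\le1/\ell$. Lemma 3.1 then gives
$$\operatorname{Var}(f_a)\le\operatorname{Var}(P_a)+\tau\le2\Delta_aR_a+1/\ell+\tau.$$
The cumulant generating function of a law on $[0,1]$ has third derivative at most $1$ in absolute value. So for $|\theta|\le1/\ell$,
$$\ln\mathbb E_{f_a}e^{\theta(c-\bar f_a)}\le\theta^2\Big(\frac{\operatorname{Var}(f_a)}2+\frac1{6\ell}\Big)\le\theta^2\Big(\Delta_aR_a+\frac1\ell\Big).$$
Lemma B.1(ii) now gives (5). ∎

## C Proofs for the Lower Bound

Constants in $O(\cdot)$ depend only on $\mathcal P$.

### C.1 The Construction

For $P\in\mathcal P$, let $S(P)=\{a:\Delta_a>0,\ R_a>0\}$. For $a\in S(P)$, define a probability law $Q_a$ by
$$\frac{dQ_a}{dP_a}(c)=e^{(\mu^\star-c)/R_a}.$$
Let $\kappa_a=\mathrm{KL}(Q_a\|P_a)>0$ and $u_a=\mu^\star-\bar Q_a$. Integrating the log-density against $Q_a$ gives $u_a=R_a\kappa_a$. Set $u_0=0$.

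A context is a pair $(P,y)$ with $P\in\mathcal P$ and $y\in(\{0\}\cup S(P))^N$. The class is $\mathcal F=\{f_1,\dots,f_N\}$, where
$$f_j((P,y),a)=\begin{cases}Q_a&\text{if }y(j)=a,\\P_a&\text{otherwise.}\end{cases}$$

In episode $k$, the symbols $\Delta_a,R_a,\kappa_a,u_a$ refer to $P^{(k)}$, and $\psi_k=\psi(P^{(k)})$. A *schedule* chooses $w_k\in[0,\bar w]$ as a function of $a_1,\dots,a_{k-1}$, where $\bar w=o(1)$ is deterministic. The context is $(P^{(k)},y_k)$. The coordinates of $y_k$ are drawn independently, with
$$\Pr(y_k(j)=a)=\eta_{k,a}:=w_k\Delta_a/\kappa_a\quad\text{for }a\in S(P^{(k)}),$$
and the remaining probability on $0$.

Under any $f_j$, the expected number of episodes with $C(x_k)\ne P^{(k)}$ is $O(K\bar w)=o(K)$. This proves Part 1 of Theorem 5.1 for every schedule.

### C.2 The Learner Cannot Find the Planted Contexts

Let $\varepsilon=(\ln K/L)^{1/3}$. Then $\varepsilon\to0$, while $\varepsilon L/\ln K\to\infty$ and $\varepsilon\sqrt L\to\infty$. Define $W_k=\sum_{i\le k}w_i\Delta_{a_i}$, and call episode $k$ *live* if $W_{k-1}\le(1-\varepsilon)L$.

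**Lemma C.1.** Let $C=f_J$ with $J$ uniform on $[N]$. Uniformly over learners and schedules, with probability $1-o(1)$,
$$\mathrm{Regret}\ge\sum_{k\text{ live}}(\Delta_{a_k}+w_k\psi_k)-o(\sqrt{KL}).$$

*Proof.* By conditioning on its random seed, we may take the learner to be deterministic. Let $\mathcal H_k$ be the history before $x_k$ is drawn. Let $\mathbb E_k$ and $\Pr_k$ condition on $(\mathcal H_k,J)$. Let $\pi_k$ be the posterior of $J$ given $\mathcal H_k$, and define
$$U_k=\mathbf 1\{k\text{ is live and }\pi_k(J)\le K^{-4}\},\qquad h_k=\mathbf 1\{y_k(J)=a_k\}.$$
Note that $U_k$ is determined by $(\mathcal H_k,J)$, and that $\sum_kU_kw_k\Delta_{a_k}\le L+1$.

**Step 1: the action is nearly independent of the true label.** For $a\in S(P^{(k)})$, let
$$e_{k,a}(j)=\operatorname{Cov}\big(\mathbf 1\{a_k=a\},\mathbf 1\{y_k(j)=a\}\mid\mathcal H_k\big).$$
Given $\mathcal H_k$, the labels $y_k(j)$ are independent, so Bessel's inequality gives $\sum_je_{k,a}(j)^2\le1$. By Cauchy–Schwarz,
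$$\mathbb E\big[U_k|e_{k,a}(J)|\big]\le\mathbb E\Big(\sum_{j:\pi_k(j)\le K^{-4}}\pi_k(j)^2\Big)^{1/2}\le K^{-2}.\tag{7}$$
The pair $(x_k,a_k)$ is independent of $J$ given $\mathcal H_k$. Therefore
$$\Pr\nolimits_k(a_k=a,\ y_k(J)=a)=\eta_{k,a}\Pr\nolimits_k(a_k=a)+e_{k,a}(J).\tag{8}$$
Since $\eta_{k,a}=O(w_k\Delta_a)$, (7) and (8) give
$$\mathbb E\sum_kU_kh_k=O(L).\tag{9}$$

**Step 2: the evidence for $J$ does not outgrow $W_k$.** Let $z_k(j)=(\mu^\star-c_k)/R_{a_k}$ if $y_k(j)=a_k$, and $z_k(j)=0$ otherwise. Put
$$\xi_k=U_k\big(z_k(J)-w_k\Delta_{a_k}\big).$$
On the event $y_k(J)=a_k=a$, the variable $z_k(J)$ has conditional mean $\kappa_a$. Since $\eta_{k,a}\kappa_a=w_k\Delta_a$, (8) gives
$$\mathbb E_k\xi_k\le O\Big(U_k\sum_a|e_{k,a}(J)|\Big).$$
By (7), the sum of these upper bounds has expectation $O(1/K)$.

Also $z_k(J)^2=O(h_k)$, so (9) gives $\mathbb E\sum_k\xi_k^2=O(L)$. Apply Kolmogorov's maximal inequality to $\sum_k(\xi_k-\mathbb E_k\xi_k)$ and Markov's inequality to the drift. With probability $1-o(1)$,
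$$\max_{n\le K}\sum_{k\le n}\xi_k\le\varepsilon L/2.\tag{10}$$

**Step 3: the posterior stays diffuse.** Let $Z_k(j)=\sum_{i\le k}z_i(j)$ and $M_k=N^{-1}\sum_je^{Z_k(j)}$. Consider the reference process in which each cost $c_i$ is drawn from $P^{(i)}_{a_i}$. The law of the first $k$ episodes has density $M_k$ with respect to it, so $\Pr(M_k<K^{-2})\le K^{-2}$. By Bayes' rule and a union bound, with probability at least $1-1/K$,
$$\pi_k(J)=\frac{e^{Z_{k-1}(J)}}{NM_{k-1}}\le K^2e^{Z_{k-1}(J)-L}\quad\text{for all }k.\tag{11}$$

On the events (10) and (11), every live episode has $U_k=1$. To see this by induction, let $k$ be live. All earlier episodes are live, so they have $U_i=1$. Then (10) gives
$$Z_{k-1}(J)\le W_{k-1}+\varepsilon L/2\le(1-\varepsilon/2)L.$$
By (11), $\pi_k(J)\le K^2e^{-\varepsilon L/2}\le K^{-4}$ for large $K$.

**Step 4: regret.** The regret in episode $k$ is $\Delta_{a_k}+u_{y_k(J)}$ if $h_k=0$, and zero if $h_k=1$. Since $\Delta_a+u_a\le1$,
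$$\mathrm{Regret}\ge\sum_kU_k\big(\Delta_{a_k}+u_{y_k(J)}\big)-\sum_kU_kh_k.$$
We have $\mathbb E_ku_{y_k(J)}=\sum_a\eta_{k,a}R_a\kappa_a=w_k\psi_k$. So $\sum_kU_k(u_{y_k(J)}-w_k\psi_k)$ is a martingale with variance at most $K$.

Both $\sqrt K$ and $L$ are $o(\sqrt{KL})$. By Chebyshev's inequality, and by Markov's inequality with (9), this martingale and $\sum_kU_kh_k$ are both $o(\sqrt{KL})$ with probability $1-o(1)$. Step 3 completes the proof. ∎

### C.3 Proof of Theorem 5.1

It remains to choose the schedule. Write $\Psi=\sum_k\psi_k=O(K)$.

**Adaptive contexts.** For $0\le k\le K$, let $t_k=\sqrt{KL}+\sum_{i>k}\psi_i$. Starting from $q_1=\sqrt{(1-2\varepsilon)L}$, set
$$w_k=\frac{q_k}{\sqrt{t_k}},\qquad d_k=\frac{\Delta_{a_k}}{2\sqrt{t_k}},\qquad q_{k+1}=(q_k-d_k)_+.$$
Then $w_k\le(L/K)^{1/4}=o(1)$ and $d_k\le1/2$. Whether or not $d_k\le q_k$,
$$w_k\Delta_{a_k}=2q_kd_k\le q_k^2-q_{k+1}^2+2d_k(q_k-q_{k+1}).$$
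Summing gives $W_K\le q_1^2+q_1\le(1-\varepsilon)L$, so every episode is live.

Next, $\Delta_{a_k}\ge2\sqrt{t_k}\,(q_k-q_{k+1})$ and $\psi_k/\sqrt{t_k}\ge2(\sqrt{t_{k-1}}-\sqrt{t_k})$. Therefore
$$\Delta_{a_k}+w_k\psi_k\ge2\big(q_k\sqrt{t_{k-1}}-q_{k+1}\sqrt{t_k}\big).$$
The sum telescopes to at least
$$2q_1\big(\sqrt\Psi-(KL)^{1/4}\big)=2\sqrt{\Psi L}-o(\sqrt{KL}).$$
By Lemma C.1, the claimed bound holds with probability $1-o(1)$ on average over $J$. It therefore holds for some fixed $f_j$.

**I.i.d. contexts.** Let all $P^{(k)}$ be equal. If $\Psi=0$, take $w_k=0$. Otherwise take the constant schedule $w_k=\sqrt{L/\Psi}=o(1)$.

If every episode is live, then $\sum_kw_k\psi_k=\sqrt{\Psi L}$. If not, then $\sum_{k\text{ live}}\Delta_{a_k}>(1-\varepsilon)\sqrt{\Psi L}$. Lemma C.1 finishes the proof as before. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

Let $\ell=\ln(1/\sigma^2)$.

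*Lower bound.* Let $P_1$ be the point mass at $1/2$, and let $P_a=\mathrm{Ber}(1-\sigma^2)$ for $a\ge2$. Direct substitution gives
$$R_a=\frac1{2\ln((1-\sigma^2)/\sigma^2)},\qquad Q_a=\mathrm{Ber}(\sigma^2).$$
Every law in the class of Appendix C thus has variance at most $\sigma^2$. As $\sigma\to0$, we have $\psi(P)\sim(A-1)/(4\ell)$. Apply Theorem 5.1.

*Upper bound.* By Theorem 5.2, it suffices to show that $\operatorname{Var}(P_a)\le\sigma^2$ implies $\Delta_aR_a\le(1+o(1))/(4\ell)$, uniformly as $\sigma\to0$.

If $\Delta_a\le\ell^{-2}$, Lemma 3.1 gives $\Delta_aR_a\le\Delta_a+\sigma^2=o(1/\ell)$. Otherwise let $r=(\mu^\star+\ell^{-1/2})/\ell$. Splitting at $c=\mu^\star+\Delta_a/2$ and using Chebyshev's inequality,
$$\mathbb E_{P_a}e^{(\mu^\star-c)/r}\le e^{-\Delta_a/(2r)}+\frac{4\sigma^2}{\Delta_a^2}e^{\mu^\star/r}\le e^{-1/(4\ell)}+4\ell^4e^{-\sqrt\ell/2}.$$
This is at most $1$ for large $\ell$, so $R_a\le r$. Since $\Delta_a\mu^\star\le1/4$, we get $\Delta_aR_a\le(1/4+\ell^{-1/2})/\ell$. ∎

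### D.2 Proof of Theorem 6.2

The topological Radon theorem (Bajmóczy and Bárány, 1979) states that a continuous map from a $(d+1)$-dimensional simplex to $\mathbb R^d$ takes the same value at two points in disjoint faces. Apply it to $G\mapsto(\bar G,T(G))$ on the laws supported on $m+3$ fixed points. We obtain laws $G_0,G_1$ with disjoint finite supports, equal means and equal summaries.

Label them so that $c_0=\min\operatorname{supp}G_1<\min\operatorname{supp}G_0$, and fix $\mu^\star$ strictly between these two numbers. For $\alpha\in(0,1)$, let $P_1$ be the point mass at $\mu^\star$ and let $P_2=(1-\alpha)G_0+\alpha G_1$. The gap $\Delta_2>0$ does not depend on $\alpha$. The equation defining $R_2$ implies
$$\alpha\,G_1(\{c_0\})\,e^{(\mu^\star-c_0)/R_2}\le1.$$
So $\psi(P)=\Omega(1/\ln(1/\alpha))$ as $\alpha\to0$. Fix $\alpha$ so small that $2\sqrt{\psi(P)}\ge M\rho$, where $\rho=\sqrt{2\alpha}$.

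Take the class and the adaptive context process of Appendix C for $P$, and append the episode number $k$ to the context. For $\omega\in\{0,1\}^K$, form a class $\mathcal F^\omega$ by replacing the law $P_2$ with $G_{\omega_k}$ at contexts numbered $k$. The planted law $Q_2$ is unchanged. Our family consists of all pairs $(\mathcal F^\omega,C)$ with $\sum_k\omega_k\le2\alpha K$ and $C\in\mathcal F^\omega$.

*RiskCB.* An unplanted episode with $\omega_k=0$ has $\psi=0$, because $G_0$ has no mass below $\mu^\star$. Every other episode has $\psi\le1/4$ by (1). Theorem 5.2 with $B=\alpha K/2+o(K)$ gives Part 1.

*$T$-learners.* The input of a $T$-learner does not depend on $\omega$. Draw the $\omega_k$ independently from $\mathrm{Ber}(\alpha)$. Each $\omega_k$ enters only through the law of $c_k$, so the interaction has exactly the law analyzed in Appendix C. The regret is also the same, because $\bar G_0=\bar G_1$.

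Hence the regret is at least $(2\sqrt{\psi(P)}-o(1))\sqrt{KL}$ with probability $1-o(1)$ over $\omega$, $J$ and the interaction. Also, $\sum_k\omega_k\le2\alpha K$ with probability $1-o(1)$. Some member of the family therefore satisfies Part 2. ∎
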